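# An Analytic Loss on Which the Periods of Training with Normalization and Weight Decay Grow Without Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with weight decay on a scale-invariant loss often passes through repeated destabilizations. Lobacheva et al. bounded the weight norm and the waiting time for a jump, assuming that the effective gradient stays away from zero, and argued that this assumption is harmless. We give an explicit real-analytic loss, with one degenerate minimum and one maximum on the sphere, for which the assumption and both conclusions fail.

We study full-batch training with learning rate $\eta$ and weight decay $\lambda$, where $0<\eta\lambda\le 1/100$. For almost every initialization in an open cone, training destabilizes infinitely often, and the $n$-th period lasts at least $2^n/(\eta\lambda)$ steps. For fixed hyperparameters and Gaussian initialization, with probability tending to one as the dimension grows, the norm also swings exponentially between zero and infinity, and the time average of the loss has no limit. We compute the exponent of these swings exactly. By adjusting a parameter of the loss, it can be brought arbitrarily close to the upper bound valid for all losses with bounded effective gradients.

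## 1 Introduction

Normalization makes a loss invariant to the scale of the weights. Gradient steps then push the weight norm up, while weight decay (WD) pulls it down. We ask whether this competition must keep the norm in a bounded range, as it appears to do in experiments.

Early works described two outcomes. In one, the norm settles at an *equilibrium* [3, 4]. In the other, it approaches zero and causes *instability* [2, 5]. Lobacheva et al. [1] reconciled them by finding a *periodic* behavior: the norm decays, training destabilizes, the norm is restored, and a similar period follows. They confine the norm to a fixed interval and obtain waiting times of order $1/(\eta\lambda)$. These guarantees need a lower bound $\ell>0$ on the effective gradient. Their Appendix A.7 argues heuristically that such a bound is available in general, and hence that the norm is globally bounded.

Later theory also relies on nondegeneracy or concerns a limited time span. Li et al. [6] control the norm under SGD when the stochastic gradients have a second moment bounded below. Lyu et al. [7] describe small oscillations near a nondegenerate manifold of minima. Recent works study when a spike starts and how it ends [9, 10]. To our knowledge, none of these decides whether successive destabilizations on a smooth loss can amplify one another forever.

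We show that they can. Our contributions concern full-batch training on the explicit losses $f_k$ of Section 3, for even $k\ge8$ and $0<\eta\lambda\le1/100$.

- We identify a feedback mechanism: each destabilization makes the next approach to the minimum flatter, which allows a deeper collapse of the norm (Section 4).
- We prove that the periods grow at least exponentially for almost every initialization in a cone that does not depend on $\eta$ or $\lambda$ (Theorem 1).
- On a set of initializations whose Gaussian probability tends to one with the dimension, we prove that the norm oscillates between $(1-\eta\lambda)^{\pm(k/(k+2)+o(1))t}$ and that the average loss does not converge (Theorem 2). No loss with bounded effective gradients can have an exponent above $1$ (Proposition 1).

## 2 Background

Let $f$ be differentiable on $\mathbb R^d\setminus\{0\}$, with $f(cx)=f(x)$ for all $c>0$. Put $\varepsilon=\eta\lambda$, $q=1-\varepsilon$ and $\Lambda=q^{-2}$. Gradient descent with WD is
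$$x_{t+1}=qx_t-\eta\nabla f(x_t). \tag{1}$$
Write $\rho_t=\|x_t\|$, and let $\tilde g_t=\rho_t\|\nabla f(x_t)\|$ be the effective gradient norm. The gradient is orthogonal to $x_t$, so
$$\rho_{t+1}^2=q^2\rho_t^2+\eta^2\tilde g_t^2/\rho_t^2,\qquad \cos(x_t,x_{t+1})=q\rho_t/\rho_{t+1}. \tag{2}$$
As in [1], a step is a **$\delta$-jump** if $1-\cos(x_t,x_{t+1})>\delta$.

Suppose that $\ell\le\tilde g_t\le L$ and $2\eta\lambda L\le\ell$. Proposition 3 of [1] then says that $\rho_t^2$ approaches $[\kappa\ell,\kappa L]$, where $\kappa=\sqrt{\eta/(2\lambda)}$ and terms of order $\varepsilon^2$ are neglected. Without $\ell$, one still has the following elementary bound.

**Proposition 1.** *If $0<\eta\lambda<1$ and $\tilde g_t\le L$ for all $t$, then $|\log\rho_t|\le t|\log q|+O(1)$.*

Indeed, (2) gives $\rho_t\ge q^t\rho_0$. It then gives $\rho_{t+1}^2\le\rho_t^2+\eta^2L^2\rho_0^{-2}q^{-2t}$, and summing proves the claim.

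## 3 Setup

Let $d\ge3$ and let $k\ge8$ be even. Write $x=(a,b,z)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$ and $r=\|(a,b)\|$. Our loss is
$$f_k(x)=\frac12\left(1-\frac{a}{(r^k+z^k)^{1/k}}\right)^2. \tag{3}$$
This is the square loss, on one example, of a linear unit whose weights are divided by a smooth norm. It is scale-invariant and real-analytic away from the origin, so its effective gradient is bounded. Its only critical directions are the minimum $e_1$ and the maximum $-e_1$. On the equator $a=0$, the unit outputs zero and the loss is $1/2$.

Let $\theta\in[0,\pi]$ be the angle between $(a,b)$ and the first axis. We use the variables
$$s=\frac{|z|}{r},\qquad h=\frac{\eta}{qr^2},\qquad Z=h(1-\cos\theta),\qquad Y=\frac{hs^k}{k}.$$
For small $s$, the variable $h$ is essentially the effective learning rate.

## 4 Growing periods and their underlying mechanism

This section is an informal guide to the proofs. It follows the three phases of a period described in [1]. Near the minimum, $f_k\approx\frac12(\theta^2/2+s^k/k)^2$, and a step multiplies $\theta$ by about $|1-Z-Y|$. The gradient in $s$ is so weak that $s$ barely moves.

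**Phase A.** The iterate descends toward the minimum.

**Phase B.** WD multiplies $h$ by about $\Lambda$ per step. On a quartic minimum this causes no instability: $\theta^2$ shrinks at the same rate, and $Z$ stays near $\varepsilon$. But $s$ leaves a residual curvature $s^k/k$ in the $\theta$ direction. The phase ends when $h\approx s^{-k}$, which takes about $k\log(1/s)/(2\varepsilon)$ steps.

**Phase C.** The angle explodes. One or two large steps multiply $r$ by roughly $s^{-k/2}$ or more, and they affect $z$ much less. Thus $s=|z|/r$ is replaced by a higher power of itself.

The next period therefore has a smaller residual curvature, a longer phase B and a deeper collapse. Usually the large steps also overshoot, leaving the norm so large that training stalls until WD reduces it.

## 5 Theoretical grounding for growing periods

Proofs are given in Appendix A. Throughout, $x_t$ follows (1) with $f=f_k$.

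### 5.1 The time between destabilizations

**Theorem 1.** *For every even $k\ge8$ there is $s_*>0$ with the following property. Let $d\ge3$ and $\eta,\lambda>0$, with $\eta\lambda\le1/100$. For Lebesgue-almost every $x_0$ with $|a_0|,|z_0|\le s_*r_0$, there are times $t_1<t_2<\cdots$ such that, for every $n\ge1$:*

1. *One of the steps from $x_{t_n}$ and $x_{t_n+1}$ is a $0.9$-jump with loss at least $1/25$ at one of its ends. Moreover, $\rho_{t_n+2}^2\ge\eta$.*
2. *We have $t_{n+1}-t_n\ge2^n/(\eta\lambda)$, and no step from $x_t$ with $t_n+2\le t<t_{n+1}$ is a $0.9$-jump.*
3. *At some $t\in(t_n,t_{n+1}]$, each of $f_k(x_t)$, $\tilde g_t$ and $\rho_t^2/\eta$ is at most $e^{-2^n}$.*

**Remark 1.** By concentration on the sphere, an isotropic Gaussian initialization of any variance lies in this cone with probability at least $1-Ce^{-cd}$. The constants depend only on $k$.

### 5.2 The exact size of the norm oscillations

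Theorem 1 shows that the norm collapses ever more deeply and always recovers. The next result shows how far it overshoots.

**Theorem 2.** *Fix an even $k\ge8$ and $\eta,\lambda>0$ with $\eta\lambda\le1/100$. Let $x_0\sim\mathcal N(0,I_d/d)$. The following statements hold together with positive probability for every $d\ge3$, and with probability tending to one as $d\to\infty$.*

1. *The norm satisfies*
$$\liminf_{t\to\infty}\frac{\log\rho_t}{t|\log q|}=-\frac{k}{k+2},\qquad \limsup_{t\to\infty}\frac{\log\rho_t}{t|\log q|}=\frac{k}{k+2}.$$
2. *For each fixed $\delta\in(0,1)$, the first $T$ steps contain $\Theta(\log T)$ $\delta$-jumps.*
3. *The averages $T^{-1}\sum_{t<T}f_k(x_t)$ have lower limit $0$ and upper limit at least $k/(4k+4)\ge2/9$.*

Letting $k$ grow gives the following.

**Corollary 1.** *For $0<\eta\lambda\le1/100$, the coefficient $1$ of $t|\log q|$ in Proposition 1 cannot be reduced in either direction. This remains true for real-analytic losses in dimension three with two critical directions, even after discarding a null set of initializations.*

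**Remark 2.** Finitely many iterates depend continuously on the loss in the $C^1$ topology, and Morse functions are dense. So for every $M$ there are Morse losses on the sphere, arbitrarily $C^\infty$-close to $f_k$, on which the same initialization reaches norms above $M$ and below $1/M$. Upper bounds on derivatives therefore cannot control the norm for Morse losses either.

## 6 Conclusion

Training with normalization and WD can recover from every destabilization and still reach neither an equilibrium nor a consistent periodic regime. The lower bound on effective gradients in [1] is thus a substantive assumption. If it is replaced by analyticity and the absence of spurious minima, the exponential rate in Proposition 1 is the best general guarantee.

**Limitations.** The minimum of $f_k$ is degenerate. We make no claim of unbounded growth for generic losses, stochastic gradients or practical networks. Theorem 2 is asymptotic: our proof needs a very large dimension, depending on $k$, $\eta$ and $\lambda$, to make the probability close to one. We do not know whether its conclusions hold almost everywhere in the cone of Theorem 1.

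## Appendix A. Theoretical results

### A.1 Derivations

The $b$-component of the gradient is parallel to $b$, so each orbit stays in a three-dimensional subspace. Put $\mu=(1+s^k)^{-1/k}$ and $\omega=k(1-\mu)/s^k$. Both are analytic in $s$, lie in $(0,1]$, and equal $1-O(s^k)$. Then $f_k=\frac12(1-\mu\cos\theta)^2$. Define
$$E=h\mu(1-\mu\cos\theta)=\mu(Z+\omega Y\cos\theta),$$
$$D=E\sin\theta,\qquad A=E\mu^k\cos\theta,\qquad K=As^{k-2}.$$
Differentiation gives $h\,\partial_\theta f_k=D$ and $h\,\partial_sf_k=Ks$. In the cylindrical frame at $x$, the next iterate is therefore
$$x^+=qr\left[(1+Ks^2)e_r-De_\theta+(z/r)(1-K)e_z\right].$$
Write $1+Ks^2+iD=Re^{i\alpha}$. The exact update is
$$\theta^+=|\theta-\alpha|,\quad h^+=\frac{\Lambda h}{R^2},\quad s^+=\frac{s|1-K|}{R},\quad Y^+=\frac{\Lambda Y|1-K|^k}{R^{k+2}}. \tag{4}$$
Since $Ks^2-E\cos\theta=-A$, we also have
$$\sin\theta^+=\frac{|1-A|\sin\theta}{R},\qquad \cos\theta^+=\frac{(1+Ks^2)\cos\theta+D\sin\theta}{R}, \tag{5}$$
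$$Z^+=\Lambda Z(1-A)^2\,\frac{1+\cos\theta}{(1+\cos\theta^+)R^4}. \tag{6}$$
The half-space $\theta\le\pi/2$ is invariant, and there $K\ge0$ and $R\ge1$. By (2),
$$\cos(x,x^+)=\frac1R\sqrt{\frac{1+s^2}{1+(s^+)^2}}. \tag{7}$$

The update is an analytic self-map of the connected set $\mathbb R^d\setminus\{0\}$. No coordinate of $x_t$ vanishes identically as a function of $x_0$, because $x_t=q^tx_0+O(1/\rho_0)$ as $\rho_0\to\infty$. After discarding a null set, we may therefore assume $\theta_t\ne0$ and $s_t\ne0$ for all $t$.

### A.2 Proof of Theorem 1

Here $c,C>0$ depend only on $k$, and $s_*$ is sufficiently small in terms of $k$. Note that $2\varepsilon\le\log\Lambda\le2.02\varepsilon$. Put $w=1/(100k)$ and $Q=Ys^{k-2}$, and define
$$\mathcal T=\{\theta\le\pi/2,\ Z\le2/3,\ Y\le1/100,\ s\le2s_*\}.$$
If $\theta\le w$ and $s\le2s_*$, then
$$0.99(Z+Y)\le A\le E\le Z+Y,\qquad Z^3\le hD^2\le 2.1E^3. \tag{8}$$
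The second pair of inequalities follows from $h\sin^2\theta=Z(1+\cos\theta)$.

**Step 0: the orbit enters $\mathcal T$.** Consider the first step, and all later steps that start with $\theta>\pi/2$. As long as $s\le2s_*$, they start within $2s_*$ of the equator and satisfy
$$D\ge0.97h,\qquad |K|\le Ds^{k-2},\qquad c\min(D,1)\le\alpha\le\pi/2+s^k.$$
Hence $s^+/s\le1+Cs^{k-2}\alpha$. The angles $\alpha$ of these steps sum to at most $\pi$, so $s\le2s_*$ persists.

There are finitely many such steps. Otherwise $\sum D<\infty$, and (4) gives $h\to\infty$, contradicting $D\ge0.97h$. In the last one, $R^2\ge(1-s^k)(1+D^2)$, so $h^+\le2/3$. The orbit is then in $\mathcal T$.

**Step 1: it leaves $\mathcal T$ through $Y=1/100$.** In $\mathcal T$ we have $0\le A\le E\le0.68$ and $1\le R\le1.25$. Thus $\alpha<\theta$ and $s^+\le s(1-K)$. Since $\tan(\alpha/2)=D/(R+1+Ks^2)\ge D/2.3$,
$$\frac{\sin(\theta^+/2)}{\sin(\theta/2)}\le1-\cot\frac\theta2\tan\frac\alpha2\le1-0.4Z. \tag{9}$$
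It follows that $Z^+\le\Lambda Z(1-0.4Z)^2\le2/3$. Only the condition on $Y$ can fail.

Suppose that it never fails. Then $\sum\alpha\le\pi/2$ and $\sum Ks\le2s_*$, so $\prod R<\infty$ and $h$ grows exponentially. As $Y$ is bounded, $s$ decays exponentially. But then $\sum K<\infty$, and (4) keeps $s$ away from zero. This is a contradiction.

Let $S$ and $h_*$ be the values of $s$ and $h$ at the exit time. At that time and one step earlier, $Y\ge1/(100\Lambda)$, so $1-\cos\theta\le Cs^k$ and $\theta\le w$. The last step increased $Y$. Just before it, therefore, $0.99kQ\le kK\le\log\Lambda$. Since $Q^+\le\Lambda Q$, at the exit time we have
$$Q\le3\varepsilon/k,\qquad S^{k-2}\le C\varepsilon,\qquad h_*\ge cS^{-k},\qquad \varepsilon h_*\ge cS^{-2}. \tag{10}$$

**Step 2: $D$ reaches $w$.** Starting at the exit time, every step with $D<w$ preserves
$$\theta\le w,\qquad s\le S,\qquad Q\le3\varepsilon/k. \tag{11}$$
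Indeed, $h=kQs^{2-2k}\le s^{2-2k}$, so (8) gives $Zs^{k-2}\le s^{(k-4)/3}\le s$. Hence
$$K\le Q+s\le0.04/k, \tag{12}$$
and $s^+\le s$. Next, $\theta^+\le\max(\theta,D)\le w$. Finally, $Q^+\le\Lambda Qe^{-0.99kQ}$, which preserves the bound on $Q$.

If $Z\le1$, then $Zs^k\le C\varepsilon S^2$ by (10). If $Z\ge1$, then $Y\le(Z+Y)^2$, so $Zs^k=kY(1-\cos\theta)\le kD^2$. Since $Ks^2\le Zs^k+Qs^2$, both cases give
$$R^2\le1+4kD^2+C\varepsilon S^2. \tag{13}$$

Call a step *slow* if $D^2\le\varepsilon w^2$. A slow step has $R^{k+2}\le e^{\varepsilon/2}$, and so
$$h^+\ge e^\varepsilon h,\qquad Y^+\ge e^{3\varepsilon/2}(1-K)^kY\ge0.96Y.$$
Suppose that all steps are slow. Then $h\to\infty$, and $s\to0$ by (11). By (12), at late times $Y\le10$ implies $Y^+\ge e^\varepsilon Y$. Thus $Y\ge9$ from some time on. By (5), $\sin\theta$ then grows geometrically, contradicting $0<\theta\le w$.

At the first step that is not slow, $hD^2\ge cS^{-2}$, so $E\ge100$ by (8). If still $D<w$, equations (4)–(6), (12) and (13) give
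$$\sin\theta^+\ge90\sin\theta,\qquad Z^+\ge Z,\qquad Y^+\ge0.95Y,\qquad h^+\ge\frac h{1+4kD^2}.$$
Hence $D^+\ge80D$ and $hD^2$ increases, so the argument repeats.

We reach a first time with $D\ge w$, which we call the *launch*. At the launch, (11) holds and $E\ge100$. Summing the geometric sequence $4kD^2$ also gives $h\ge h_*/2$.

**Step 3: two steps return the orbit to $\mathcal T$.** Unindexed quantities refer to the launch, and indices $1,2$ to the next two times. We have
$$Ks^2\le Qs^2+kY(1-\cos\theta)\le0.01+0.01D,$$
so $\tan\alpha\ge D/(1.01+0.01D)$. Together with $\sin\theta\le D/100$ and $\theta\le w$, this gives $w/2\le\theta_1\le\pi/2$.

If $K\le1$, then $s_1\le S/R$. If $K>1$, then $Zs^{k-2}\ge1-Q\ge Q$. Thus $Z\ge Y$, so $\sin\theta\ge cs^{k/2}$, and
$$s_1\le sK/D\le s^{k-1}/\sin\theta\le CS^3.$$
In both cases $s_1\le S/R+CS^3$. In particular, $D_1\ge ch_1$.

We now use $h_2\le\Lambda h_1/(1+D_1^2)$.

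- If $D\le100$, then $h_1\ge cS^{-k}$. Hence $D_1\ge100$ and $h_2\le C/h_1\le2/3$.
- If $D>100$, then $\alpha\ge\pi/2-0.021$ and $\theta_1\ge\pi/2-0.023$. Hence $D_1\ge0.97h_1$ and $h_2\le\Lambda/1.94\le2/3$.

In either case $(RR_1)^{-2}=h_2/(\Lambda^2h)\le CS^k$. Therefore
$$s_2\le\frac{s_1}{R_1}+\frac{s_1^{k-1}}{\sin\theta_1}\le CS^3\le S^2,$$
and the orbit is back in $\mathcal T$.

**Step 4: the conclusions.** Let $t_n$ be the $n$-th launch. One of the two steps above has $D\ge100$, and it is a $0.9$-jump by (7). It has $\alpha\ge\pi/2-0.021$; for the second step, use $K_1s_1^2\le D_1/100$. Since $\theta+\theta^+\ge\alpha$, one of its ends has angle at least $0.774$, and hence loss at least $1/25$. Also, $h_2\le2/3$ gives $\rho_{t_n+2}^2\ge\eta$. The steps considered in Steps 1 and 2 have $R\le1.25$ and $s^+\le s$, so they are not $0.9$-jumps.

At the exit from $\mathcal T$ following $t_n$, we have $S\le(2s_*)^{2^n}$. There $1/h$, $f_k$, $\tilde g$ and $\rho^2/\eta$ are all at most $CS^k\le e^{-3\cdot2^n}$. Since $h$ grows by a factor of at most $\Lambda$ per step, reaching this exit takes at least $2^n/\varepsilon$ steps. ∎

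### A.3 On two limiting maps

From now on, constants may depend on $k$, $\eta$ and $\lambda$. We use the following classical theorem of Poincaré (see [11], applied to the local inverse).

*Let an analytic planar map $F$ have a fixed point with eigenvalues $\Lambda>1$ and $\Lambda'\in(0,1]$. For every $\Lambda$-eigenvector $v$, there is an analytic curve $\Gamma$ with $\Gamma(0)$ equal to the fixed point, $\Gamma'(0)=v$, and $F(\Gamma(\zeta))=\Gamma(\Lambda\zeta)$ near $0$.*

**The descent map.** Setting $s=Y=0$ in the updates of $\theta$ and $Z$ gives a map $\Phi(\theta,Z)$. We let $\theta$ be signed, so that $\theta^+=\theta-\arctan(Z\sin\theta)$ and $\Phi$ is analytic at $\theta=0$. Put $p=\log R^2=\log(1+Z^2\sin^2\theta)$.

The point $(0,\varepsilon)$ is a sink, with derivative $\operatorname{diag}(q,1-2\varepsilon/q)$. Its basin contains $\Omega=[0,\pi/2]\times(0,2/3]$, as we now check. By (9), $\Omega$ is invariant. The ratio $Z^+/Z$ is positive and continuous on $\overline\Omega$, and equals $\Lambda$ at $Z=0$. So $Z$ stays away from zero along each orbit, and (9) gives $\theta\to0$. On $\theta=0$ the map is $Z\mapsto\Lambda Z(1-Z)^2$. It sends $(0,2/3]$ into $(0,1/3)$, where it is increasing and all orbits tend to $\varepsilon$. Thus every limit set contains the sink, and so equals it.

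The sum $P=\sum_{t\ge0}p\circ\Phi^t$ is analytic on the basin, because it converges uniformly in a complex neighborhood of the sink. Also, $\Phi(\pi/2,Z)$ lies in the interior of $\Omega$ for every $Z>0$. Fix a small compact neighborhood $\Omega_0$ of $(\pi/2,\eta/q)$ such that $\Phi(\Omega_0)\subset\Omega$ and $Z\cos\theta\le1/2$ on $\Omega_0$.

The fixed point $(\pi/2,0)$ has eigenvalues $1$ and $\Lambda$. Its Poincaré curve is
$$\Gamma(\zeta)=\left(\frac\pi2-\frac\zeta{\Lambda-1},\ \zeta\right)+O(\zeta^2).$$
It lies in $\Omega$ for small $\zeta>0$, and extends to all $\zeta>0$ by iteration. Since $p(\Gamma(\zeta))=O(\zeta^2)$, the function
$$\Pi(u)=\sum_{t\in\mathbb Z}p\big(\Gamma(e^u\Lambda^t)\big)$$
is analytic and has period $\log\Lambda$.

**The blow-up map.** Near the minimum, the limiting map is
$$(Z,Y)\mapsto\big(\Lambda Z(1-Z-Y)^2,\ \Lambda Y\big). \tag{14}$$
Its Poincaré curve at $(\varepsilon,0)$ is a graph $Z=W(Y)$ with $W(0)=\varepsilon$. Iterating (14) extends $W$ to an entire function, nonnegative for $Y>0$. For $Y>1$, we have $W(\Lambda Y)=0$ exactly when $W(Y)=0$.

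Put $Y_j=e^\varphi\Lambda^j$ and $Z_j=W(Y_j)$. Where $Z_0\ne0$, define
$$G(\varphi)=\lim_{j\to\infty}3^{-j}\log Z_j,\qquad\text{so that}\qquad G(\varphi+\log\Lambda)=3G(\varphi).$$

**Lemma 1.** *Let $I\subset[\log3,\infty)$ be a compact interval of length at least $\log\Lambda$. There are a finite nonempty set $B\subset I$ and a constant $C$ such that the following hold on $I\setminus B$, with $\Delta=\min(\frac12,\operatorname{dist}(\varphi,B))$.*

1. *$Z_0$, $G$ and $|G'|$ are at least $\Delta^C$. Also $G\le C$ and $|G'|+|G''|\le\Delta^{-C}$.*
2. *For $j\ge C\log(1/\Delta)$, the function $\log Z_j-3^jG+\frac12\log\Lambda$ is $O(Y_j/Z_j)=O(1)$, and its derivative is $O(3^j\Delta^{-C}Y_j/Z_j)$.*

*Moreover, $I$ has a compact subinterval on which $\log G$ is analytic and has a range of length at least $\log3$.*

**Proof.** The analytic function $Z_0$ has finitely many zeros in $I$. Put these zeros and the endpoints of $I$ into $B$. Then $Z_0\ge\Delta^C$.

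Each step multiplies $Z_j/Y_j$ by $(Z_j+Y_j-1)^2\ge4$. So there is $j_0=O(\log(1/\Delta))$ with $Y_j/Z_j\le4^{j_0-j}$ for all $j\ge j_0$. Let $u_j=\log Z_j$. Summing (14) in logarithmic form gives, for $j\ge j_0$,
$$3^jG=u_j+\tfrac12\log\Lambda+2\sum_{i\ge j}3^{j-i-1}\log\left(1+\frac{Y_i-1}{Z_i}\right). \tag{15}$$
Thus $G$ exists and $G\ge3^{-j_0}$. The condition $|Z_j|\ge10|Y_j|$ persists under (14) for nearby complex $\varphi$, so the series also shows that $G$ is analytic where $Z_0\ne0$.

From $Z_{j+1}+Y_{j+1}\le\Lambda(Z_j+Y_j)^3$ we get
$$G\le3^{-j}\left(\log(Z_j+Y_j)+\tfrac12\log\Lambda\right)\quad\text{for every }j.$$
Hence $G$ is bounded, and it tends to $0$ at every zero of $Z_0$.

Differentiating the recursion gives
$$u_{j+1}'=\left(1+\frac{2Z_j}{Z_j+Y_j-1}\right)u_j'+\frac{2Y_j}{Z_j+Y_j-1}.$$
The multiplier lies in $[1,3]$ and equals $3-O(Y_j/Z_j)$. The additive terms sum to $O(j_0+1)$. Therefore $|u_j'|\le3^j\Delta^{-C}$, and
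$$G'=c_*\big(u_0'+O(j_0+1)\big),\qquad c\,3^{-j_0}\le c_*\le1. \tag{16}$$
The recursion for $u_j''$ has the same multiplier, and its additive term is $O(\min(1,Y_j/Z_j)(1+|u_j'|)^2)$. This gives the bound on $G''$. Statement 2 follows from (15).

Near a zero of $Z_0$, we have $|u_0'|\asymp1/\Delta$, which dominates $j_0$. So (16) gives $|G'|\ge\Delta^C$ there. If $Z_0$ has no zero in $I$, the functional equation shows that $G$ is nonconstant. In both cases, $G'$ has finitely many zeros, each of finite order. Adding them to $B$ proves statement 1.

The last assertion follows from $G\to0$ if $Z_0$ has a zero, and from the functional equation otherwise. ∎

### A.4 On curves of initial conditions

We follow one-parameter families of states through a period. Let $\sigma$ be large. A quantity is *polynomial* if it is $O(\sigma^C)$, and *negligible* if it is $O(e^{-\sigma^c})$ for a fixed $c>0$. For a function of the curve parameter, these words refer to both the function and its first derivative. We write $u\simeq v$ if $\log(u/v)$ is negligible.

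**Lemma 2.** *Let $p_0,\dots,p_T$ be $C^1$ curves, with $T$ and the derivatives $p_t'$ polynomial. Let a map $\Psi$ have polynomially bounded first and second derivatives within distance $\sigma^{-C}$ of these curves. Suppose that $D\Psi(p_t)$ is negligibly close in norm to matrices $M_t$ whose consecutive products are all polynomially bounded. If $y_0-p_0$ and all $\Psi(p_t)-p_{t+1}$ are negligible, then so are all $\Psi^t(y_0)-p_t$.*

**Proof.** Let $\varrho$ be a negligible bound on all the errors, and put $e_t=\Psi^t(y_0)-p_t$. Then
$$e_{t+1}=M_te_t+O(\varrho+\varrho|e_t|+\sigma^C|e_t|^2).$$
Variation of constants and induction give $|e_t|\le\sigma^{C'}\varrho$. Differentiating the exact recursion now gives $e_{t+1}'=M_te_t'+O(\sigma^{C''}\varrho(1+|e_t'|))$, and the same argument applies. ∎

In our applications, the errors in (4)–(6) come from negligible monomials in $Z,Y,s$, multiplied by factors with bounded derivatives. One such monomial is $1-\cos\theta=Zs^k/(kY)$. In logarithmic coordinates, derivatives of a monomial are constant multiples of it. It is therefore enough to check the size of the terms we drop.

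**Definition 1.** A *standard curve* is a $C^1$ family of states indexed by $\xi$ in an interval $J$ of length $\nu$, where $\nu$ is a constant fixed below. Its *depth* $\sigma$ is the value of $\log(1/s)$ at the midpoint. We require
$$|(\log Y)'-m|\le\sigma^{-1/4},\qquad|(\log h)'-\hat m|\le\sigma^{-1/4},$$
and that the curve has one of the following types.

- **Type 0.** $(\theta,Z)$ is a constant in $\Omega_0$, and $(m,\hat m)=(k,0)$.
- **Type I.** $e^{-2\sigma}\le h\le e^{-\sqrt\sigma}$ and $\|\theta-\pi/2\|_{C^1}\le e^{-\sigma^{1/4}}$. Here $\hat m=-2$ and $m\in\{-2-k,\,-2-k/3\}$.
- **Type II.** $e^{-2\sigma}\le h\le e^{-\sqrt\sigma}$, $s\le\theta^2\le e^{-\sqrt\sigma}$ and $|(\log\theta)'|\le3$. Here $\hat m=2$ and $m\in\{2+k,\,2-k^2\}$.

Put $\beta_*=2/(k(k+1))$ and
$$\psi(\beta)=\max\left\{0,\ 2-k(k+1)\beta,\ 2-\tfrac{2k}3(1-\beta)\right\}.$$
On $[0,1]$ we have $0\le\psi\le2$, and $\psi$ vanishes on $[\beta_*,1-3/k]$.

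**Lemma 3.** *There are $\nu,\gamma>0$ such that the following holds for every standard curve of sufficiently large depth $\sigma$. Outside a set of length $O(\sigma^{-\gamma})$, $J$ splits into intervals, called children. Each child has a launch time $t$ and an exponent $\beta\in(0,1)\setminus\{1/2\}$. Put $\chi=|2\beta-1|$.*

*(a) If $\beta>1/2$, the child becomes a type I curve at time $t+1$. If $\beta<1/2$, it becomes a type II curve at time $t+2$. For the new parameter $\hat\xi$, the function $\log|d\hat\xi/d\xi|$ varies by $O(\sigma^{-\gamma})$ on the child. The new curve satisfies*
$$\log(1/h)=k\chi\sigma+O(\log\sigma),\qquad \hat\sigma=\left[1+\tfrac k2(1+\chi)-\psi(\beta)\right]\sigma+O(\log\sigma).$$
*The bracket lies in $[1+k/2,\,k+1]$. Each of these one or two steps has $R\ge e^{\sqrt\sigma}$ and leaves $s$ negligible.*

*(b) For $i\le t$, we have $s_i=O(e^{-\sigma})$ and $\log h_i=\log h_0+i\log\Lambda+O(1)$. Also $\log h_t=k\sigma+O(\log\sigma)$ and $\sum_{i<t}|\log R_i|=O(1)$. The total loss of the first $i\le t$ iterates is*
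$$\tfrac12\min\{i,\ \log(1/h_0)/\log\Lambda\}+O(1)$$
*for type I, and $O(1)$ for the other types.*

*(c) For each nonempty open interval $U\subset(0,1)$, the children with $\beta\in U$ have total length at least $c(U)>0$, once $\sigma$ is large enough in terms of $U$.*

**Proof.**

*Step 1: descent.* Choose $T_1$ with $h_0\Lambda^{T_1}=e^{2\sigma+O(1)}$ on $J$.

For types 0 and I, treat $(\theta,\log Z,\log Y,\log s)$ as independent coordinates, with $\theta$ signed. As a reference for the first two, take $\Phi^i(\theta_0,Z_0)$ or $\Gamma(h_0\Lambda^i)$, respectively. Update the other two by
$$\log Y^+=\log Y+\log\Lambda-(1+k/2)p,\qquad\log s^+=\log s-p/2.$$
Along this reference, $Y$ and $s$ are negligible until $T_1$, and so is the initial mismatch.

In the coordinates $(\theta,\log Z)$, we have $D\Phi=\mathrm{Id}+O(Z)$ while $Z$ is small and growing geometrically. After a bounded number of further steps, $\Phi$ is a contraction. The products of these derivatives are thus bounded. The last two coordinates are sums of functions of the first two, so the full products are $O(\sigma)$. Lemma 2 applies.

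For type II, use the coordinates $(\log Z,\log Y,\log s)$ and the reference $Z^+=\Lambda Z(1-Z)^2$, $Y^+=\Lambda Y$, $s^+=s$. Along it, $1-\cos\theta$ decreases and is negligible. The variable $Z$ increases to $\varepsilon$, and $\partial\log Z^+/\partial\log Z\in(0,1)$. Lemma 2 applies again. Since $\theta_0^2\ge s_0$, the reference reaches $Z\ge\varepsilon/2$ while $h=O(e^\sigma)$.

In every case, the reference spends at least $c\sigma$ steps near the sink before $T_1$. Hence $Z_{T_1}\simeq\varepsilon$. Up to a negligible error, the accumulated sum of $p$ is
$$P_*=P(\theta_0,Z_0),\quad \Pi(\log h_0),\quad\text{or}\quad0$$
for types 0, I and II, respectively.

*Step 2: the residual curvature takes over.* Use the coordinates $(Z,\log Y,\log s)$, with reference $Z=W(Y)$, $Y^+=\Lambda Y$, $s^+=s$. While $Y$ is bounded, $1/h$ and $s$ are negligible. We have $|\partial Z^+/\partial Z|\le1$ until $Y$ reaches a small constant, and only boundedly many steps follow. Lemma 2 therefore applies up to any time $T_2$ at which $Y$ is of order one. It gives
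$$Y_{T_2}\simeq e^\varphi,\qquad Z_{T_2}-W(e^\varphi)\ \text{negligible},\qquad s_{T_2}\simeq s_0e^{-P_*/2},$$
where
$$\varphi=\log Y_0+T_2\log\Lambda-(1+k/2)P_*.$$

Since $|m|\ge4$ and $P_*$ is bounded, we can fix $\nu$ so that the range of $\varphi$ has length at least $3\log\Lambda$. Choose $T_2$ with $\min\varphi\in[\log3,\log(3\Lambda))$. The range then lies in a fixed compact interval $I$ and contains $[\log(3\Lambda),\log(3\Lambda^3)]$. Moreover,
$$\varphi'=F(\log h_0)+O(\sigma^{-1/4}). \tag{17}$$
Here $F=m-(1+k/2)\hat m\Pi'$ for type I, and $F=m$ otherwise. The function $F$ is analytic and periodic with mean $m\ne0$. It has finitely many zeros per period, each of finite order.

*Step 3: removing bad parameters.* Where $G(\varphi)>0$, define an integer $j$ and a number $\beta\in[0,1)$ by
$$3^{j+1}G(\varphi)=(2\beta+1)k\sigma. \tag{18}$$
We remove three sets from $J$, in order.

1. Remove the parameters where $\log h_0$ is within $\sigma^{-\gamma}$ of a zero of $F$. This leaves $O(1)$ intervals, on which $|\varphi'|\ge\sigma^{-C_1\gamma}$.
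2. Remove those where $\varphi$ is within $\sigma^{-(C_1+1)\gamma}$ of the set $B$ of Lemma 1. On the rest, $W(e^\varphi)$, $G(\varphi)$ and $|(\log G(\varphi))'|$ are at least $\sigma^{-C_2\gamma}$.
3. Remove those where $\beta$ is within $\sigma^{-(C_2+2)\gamma}$ of the set $\{0,\beta_*,1/4,2/5,1/2,1-3/k,1\}$. The range of $\log G$ now has length $O(\log\sigma)$, so this removes $O(\log\sigma)$ intervals.

The constants $C_1,C_2$ do not depend on $\gamma$. We fix $\gamma$ so small that every exponent of the form $O(\gamma)$ here and below is less than $1/100$. The removed length is $O(\sigma^{-\gamma})$. There remain $O(\log\sigma)$ intervals. On each, $j$ is constant, $3^j\ge c\sigma$ and $j=O(\log\sigma)$.

*Step 4: blow-up.* Put $t=T_2+j$. Compare the next $j$ steps with (14), in the coordinates $(\log Z,\log Y,\log s)$. The initial mismatch is negligible because $W(e^\varphi)\ge\sigma^{-C_2\gamma}$.

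Along the reference, $Y$ is polynomial and $Z$ increases. By Lemma 1 and (18), at the start of the last step,
$$\log Z=\frac{(2\beta+1)k\sigma}9+O(1)\le\frac{k\sigma}3-\sigma^{0.9}.$$
Meanwhile $\log h=k\sigma+O(\log\sigma)$. So $D^2=O((Z+Y)^2Z/h)$, $K$ and $1-\cos\theta$ are negligible in all these steps. The derivative of (14) in logarithmic coordinates is bounded for $Y\ge3$, so its products over $O(\log\sigma)$ steps are polynomial. Lemma 2 applies. With Lemma 1, it shows that at time $t$
$$Z\simeq\Lambda^{-1/2}e^{3^jG(\varphi)},\qquad D\simeq Z\theta\simeq\sqrt{2Z^3/h},$$
and that $(\log h)'$ and $(\log s)'$ are $O(1)$.

Statement (b) now follows from the reference orbits. For the loss in type I, note that it equals $\frac12+O(\zeta)$ at $\Gamma(\zeta)$ for $\zeta\le1$, and decays geometrically afterwards.

Take $\hat\xi=\log D$ at time $t$. Then
$$\frac{d\hat\xi}{d\xi}=\frac{3^{j+1}}2G'(\varphi)\varphi'+O(1),\qquad \left|\frac{d\hat\xi}{d\xi}\right|\ge\sigma^{1-O(\gamma)}\ge\sqrt\sigma.$$
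Cut each remaining interval into children of $\hat\xi$-length $\nu$, and discard the leftover piece. This loses a further length $O(\sigma^{-1/2}\log\sigma)$.

A child has $\xi$-length at most $\nu\sigma^{-1/2}$. By (17) and Lemma 1, the relative variation of $d\hat\xi/d\xi$ on it is at most $\sigma^{-1/4+O(\gamma)}\le\sigma^{-\gamma}$. The function $\beta$ varies on it by $O(\sigma^{-1}\log\sigma)$, and we assign to the child its value at the midpoint.

*Step 5: the large steps.* Let $H=e^{k\sigma}$. At time $t$, up to polynomial factors,
$$h\sim H,\quad s\sim H^{-1/k},\quad D\sim H^\beta,\quad\theta\sim H^{(\beta-1)/3},\quad K\sim H^{2(\beta-1)/3+2/k}.$$
Their logarithmic derivatives in $\hat\xi$ are $0,0,1,\frac13,\frac23$, up to $O(\sigma^{-1/2})$. By the third removal in Step 3, the smaller term in each maximum below is negligible relative to the larger one.

Since $Ks^2$ is negligible, $R\simeq D$. Indexing the next two times by $1$ and $2$, equations (4) and (5) give
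$$h_1\simeq\frac{\Lambda h}{D^2},\qquad s_1\simeq\frac{s\max(1,K)}D,\qquad\cos\theta_1\simeq\max(1/D,\theta).$$
The quantity $K$ is large exactly when $\beta>1-3/k$. If $\beta>1/2$, then $h_1$ is negligible and we stop.

If $\beta<1/2$, then $R_1\simeq D_1\simeq h_1$ and $A_1\simeq h_1\cos\theta_1$. One more step gives
$$h_2\simeq\frac\Lambda{h_1},\qquad s_2\simeq\frac{s_1\max(1,K_1)}{h_1},\qquad\theta_2\simeq\frac{\max(1,A_1)}{h_1}.$$
The exponent of $H$ in $A_1$ is $1-3\beta$ for $\beta<1/4$, and $(2-5\beta)/3$ for $\beta>1/4$. The exponent in $K_1$ is $2/k-(k+1)\beta$ for $\beta<1/4$, and negative for $\beta>1/4$. Collecting exponents gives the following table.

| Range of $\beta$ | Type | $\hat\sigma/\sigma$, up to $O(\sigma^{-1}\log\sigma)$ | $(m,\hat m)$ |
|---|---|---|---|
| $(0,\beta_*)$ | II | $k-1+k^2\beta$ | $(2-k^2,\ 2)$ |
| $(\beta_*,1/2)$ | II | $1+k(1-\beta)$ | $(2+k,\ 2)$ |
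| $(1/2,1-3/k)$ | I | $1+k\beta$ | $(-2-k,\ -2)$ |
| $(1-3/k,1)$ | I | $k(\beta+2)/3-1$ | $(-2-k/3,\ -2)$ |

The third column equals the bracket in (a). It remains to check Definition 1.

- The slope errors are $O(\sigma^{-1/2})\le\hat\sigma^{-1/4}$.
- The new $h$ is $H^{-\chi}$ up to a polynomial factor, so it lies between $e^{-2\hat\sigma}$ and $e^{-\sigma^{0.9}}$.
- The functions $\cos\theta_1$ and $\theta_2$ are at most $e^{-\sigma^{0.9}}$. Their logarithmic derivatives are close to one of $-1,\frac13,2$.
- Up to polynomial factors, $\theta_2^2\ge H^{-1/2}$ and $s_2\le H^{-1/2-1/k}$. Hence $\theta_2^2\ge s_2$.

This proves (a).

*Step 6: every exponent occurs.* By (18),
$$\log(2\beta+1)\equiv\log G(\varphi)-\log(k\sigma)\pmod{\log3}.$$
By Lemma 1 and Step 2, the range of $\varphi$ contains a fixed compact interval on which $\log G$ is Lipschitz and takes every value modulo $\log3$. The function $\varphi$ is uniformly Lipschitz by (17). So the parameters with $\beta$ in the middle half of $U$ have length bounded below in terms of $U$. Subtracting the discarded length $O(\sigma^{-\gamma})$ proves (c). ∎

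### A.5 Proof of Theorem 2

**Most parameters survive.** Start with a type 0 curve of large depth $\sigma_0$, and apply Lemma 3 repeatedly. Along each line of descent,
$$4\sigma_n\le\sigma_{n+1}\le(k+2)\sigma_n. \tag{19}$$
The distortions $O(\sigma_n^{-\gamma})$ are thus summable. On an interval of generation $n$, the derivative $d\xi_n/d\xi_0$ varies by a factor of at most $2$. The total length ever discarded is therefore $O(\sigma_0^{-\gamma})$.

Fix a finite sequence of open subintervals of $(0,1)$ with rational endpoints. By Lemma 3(c), on every interval of a sufficiently late generation, the next exponents follow this sequence with conditional probability bounded below. By the conditional Borel–Cantelli lemma, almost every surviving parameter sees every such sequence infinitely often. Fix one of these parameters.

**The launch times.** Let $t_n$, $\beta_n$ and $\chi_n$ belong to the launch from the curve of depth $\sigma_n$. Measure time by $\tau=t|\log q|$. Lemma 3 describes $\log\rho$ up to errors $O(\log\sigma_n)$. It equals $-k\sigma_n/2$ at $t_n$, and rises within two steps to $k\chi_n\sigma_n/2$. It then falls with slope $-1$ in $\tau$ until $t_{n+1}$. Therefore
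$$\tau_{n+1}-\tau_n=\tfrac k2(\sigma_{n+1}+\chi_n\sigma_n)+O(\log\sigma_n).$$
By Lemma 3(a), the right side equals
$$(1+\tfrac k2)(\sigma_{n+1}-\sigma_n)+\psi(\beta_n)\sigma_n+O(\log\sigma_n).$$
Summing gives
$$\tau_n=(1+\tfrac k2)\sigma_n+\sum_{i<n}\psi(\beta_i)\sigma_i+o(\sigma_n). \tag{20}$$

**The norm.** Since $\psi\ge0$, equation (20) and the description above give
$$\limsup|\log\rho_t|/\tau\le k/(k+2).$$
If the $l$ exponents preceding $\beta_n$ lie in $(\beta_*,1-3/k)$, then the sum in (20) is at most $4^{-l}\sigma_n$. For every $l$, this happens infinitely often with $\beta_n$ as close to $1$ as we wish. The values of $\log\rho$ just before and just after these launches prove statement 1.

**The jumps.** Fix $\delta\in(0,1)$. By (7) and Lemma 3, each sufficiently late period contains at least one $\delta$-jump and at most a bounded number of them. By (19) and (20), there are $\Theta(\log T)$ periods before time $T$. This proves statement 2.

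**The average loss.** By Lemma 3(b), the total loss between $t_n$ and $t_{n+1}$, multiplied by $|\log q|$, is
$$\tfrac k4\max(2\beta_n-1,0)\,\sigma_n+O(\log\sigma_n).$$
Up to the same error, it has all been incurred by time $\tau_n+k\chi_n\sigma_n/2$.

After $l$ consecutive periods with exponent below $1/2$, the average is $O(4^{-l})+o(1)$. So its lower limit is $0$. After the launches used for statement 1, the average at time $\tau_n+k\chi_n\sigma_n/2$ is at least
$$\frac{k/4}{1+k/2+k/2}=\frac k{4k+4},$$
up to an arbitrarily small error. This proves statement 3.

**Gaussian initialization.** Condition on $(a_0,b_0)$ with $(\theta_0,Z_0)\in\Omega_0$. Varying $\xi=\log|z_0|$ over an interval of length $\nu$ gives a type 0 curve. Taking this interval far enough to the left and applying Fubini's theorem proves positive probability for every $d\ge3$.

As $d\to\infty$, the condition $(\theta_0,Z_0)\in\Omega_0$ holds with probability tending to one. The variable $\xi+\frac12\log d$ is independent of $(a_0,b_0)$ and has a fixed bounded density. Up to an arbitrarily small probability, its range is covered by a fixed number of intervals of length $\nu$. Each gives a curve of depth $\frac12\log d+O(1)$, whose discarded length tends to zero. ∎

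## Appendix B. Comparison with previous works

The closest work is Lobacheva et al. [1]. Their propositions are conditional on gradient bounds, and our example does not contradict them. It shows that a positive global lower bound need not exist, even when training never reaches a stationary point and never stops destabilizing. That a very small norm can become very large in one step is noted in [1] and [6]. Our contribution is the feedback that repeats this at ever larger scales.

The stable collapse in phase B has a known source. Li and Arora [2] identify WD with an exponentially growing learning rate. Ho et al. [8] show that such rates give linear convergence at suitable flat minima and eventual divergence at quadratic ones. Together, these suggest that the norm can collapse permanently at a quartic minimum. Loss (3) moves from the first behavior to the second in every period, at a threshold set by the previous destabilization.

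Theorem 4.1 of [6] guarantees one iterate with $\tilde g_t^2=O(\eta\lambda)$ for full-batch training. Theorem 2 shows that the long-run average loss can nevertheless have upper limit at least $2/9$, however small $\eta\lambda$ is. The analysis in [7] assumes a local Polyak–Łojasiewicz or Hessian rank condition, and $f_k$ satisfies neither. The results of [9, 10] concern the onset or stabilization of a spike, rather than the growth of an infinite sequence of spikes.

Our method borrows from dynamical systems. Standard curves are adapted from the standard pairs of Dolgopyat [13]. Discarding summably small neighborhoods of folds under increasing expansion follows the approach in [12]. The function $G$ is an escape rate of the kind used in polynomial dynamics. Finally, the failure of time averages under geometrically growing residence times is familiar from Bowen's heteroclinic example [14].
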